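# The Rank of a Pure Exploration Problem Controls its Sample Complexity at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying which of $M$ hypotheses holds in a $K$-armed bandit model takes $T^*(\mu)\ln(1/\delta)$ samples as the risk $\delta$ vanishes. At a fixed risk it can take $K$ times more. We show that the excess is controlled by the rank $R$ of the problem, a parameter introduced by Kaufmann and Koolen to lower stopping thresholds. For exponential family arms with means in a compact interval, we construct a $\delta$-correct strategy whose sample complexity is $T^*(\mu)[(1+\varepsilon)\ln(1/\delta)+O_\varepsilon(\Gamma+\ln\ln T^*(\mu))]$, for all $\mu$ and $\delta$. For bounded rank, $\Gamma$ is $\ln M$ times a power of $\ln K$. For a bounded number of hypotheses, $\Gamma=O(R\ln^2K)$. If any two hypotheses can be told apart by $R$ arms, $\Gamma=R\ln(2R)\ln M$, whatever the number of arms. The hypotheses need not be convex, connected or smooth. We also prove that a factor $R(\ln M)^{1-o(1)}$ is unavoidable at rank $R$.

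## 1. Introduction

A learner samples $K$ distributions with unknown means $\mu=(\mu_1,\dots,\mu_K)$. It must decide, with error probability at most $\delta$, which of $M$ sets $\mathcal O_1,\dots,\mathcal O_M$ contains $\mu$. Its number of samples $\tau$ then satisfies $\mathbb E_\mu[\tau]\ge T^*(\mu)\ln\frac1{3\delta}$, where $T^*(\mu)$ is the *characteristic time*. Track-and-Stop attains this bound as $\delta\to0$ (Garivier and Kaufmann, 2016; Kaufmann and Koolen, 2021).

The characteristic time is the cost of the best sampling allocation for $\mu$. It does not include the cost of discovering that allocation, which at a fixed risk can be $K$ times larger (Chen et al., 2017a). We ask which property of the hypotheses keeps this second cost small.

Kaufmann and Koolen (2021) say that a problem has *rank* $R$ if every wrong answer can be refuted by exhibiting the means of $R$ arms. They prove that the generalized likelihood ratio (GLR) stopping rule may then use a threshold of roughly $\ln(M/\delta)+3R\ln\ln t$. This tells us when stopping is safe, but not how many samples are needed. Indeed, the learner does not know which $R$ arms refute a given answer.

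We show that the rank also controls the number of samples. Our bounds have the form

$$\mathbb E_\mu[\tau]\ \le\ T^*(\mu)\Big[(1+\varepsilon)\ln\frac1\delta+\frac{C}{\varepsilon^{6}}\,\Gamma+C\ln\ln\big(3+T^*(\mu)\big)\Big].\tag{1}$$

They hold for every $\mu$ and $\delta$, and depend on $\mu$ only through $T^*(\mu)$. With $\ell=\lceil\ln(2K)\rceil$, the *overhead* $\Gamma$ is as follows.

| Problem | Overhead achieved | Overhead necessary in the worst case |
|---|---|---|
| rank $R$ | $R^2\ell^{R+1}\ln M$ | $R(\ln M)^{1-o(1)}$ |
| rank $R$, few answers | $MR\ell^2$ | $R$ |
| any two answers separated by $R$ arms | $R\ln(2R)\ln M$ | $R+(\ln M)^{1-o(1)}$ |

### 1.1 Novelty of our Sample Complexity Results

The closest general result is due to Chen et al. (2017a). For Gaussian arms and arbitrary hypotheses, they obtain $O(T^*(\mu)[\ln(1/\delta)+K^3+K\ln(1/\Delta)])$, where $\Delta$ is the distance from $\mu$ to the other hypotheses.

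Finite-confidence bounds with the optimal leading constant were given by Degenne et al. (2019), Wang et al. (2021) and Poiani et al. (2025). Their remainders grow polynomially with $K$ and are not proportional to $T^*(\mu)$. The last of these bounds, for example, is of order at least $K^4+K^2T^*(\mu)^4$. All four works allow prior constraints on $\mu$. We do not, and Section 3.3 shows that our bounds would fail under such constraints.

Logarithmic overheads are known for particular problems. These include best arm identification (Simchowitz et al., 2017; Chen et al., 2017b) and the maximization of a linear function over a finite set (Chen et al., 2014, 2017a; Fiez et al., 2019). Those analyses eliminate answers according to their gaps in value. A general problem of rank $R$ has no such gaps. To our knowledge, no overhead sublinear in $K$ was known for the class of all problems of rank two with polynomially many answers.

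### 1.2 Applications to Sequential Identification

#### 1.2.1 Related Work

Our strategy alternates exploration and verification, as do those of Karnin (2016) and Chen et al. (2017a). Optimistic allocations and no-regret play against the alternatives were used for pure exploration by Degenne et al. (2019).

Other ingredients come from noiseless query complexity. Comparing an algorithm with the cheapest certificate is the priced information model of Charikar et al. (2002). Spending effort according to a fractional hitting set of the certificates is the method of Cicalese and Laber (2011). Our bound on that hitting set starts from a cell of large volume, as in Ehrenfeucht and Haussler (1989). Our tournament is a noisy relative of the halving argument of Aho et al. (1983), with a potential on pairs like that of Golovin et al. (2010).

#### 1.2.2 Our Contributions

Section 2 reduces (1) to two tasks that do not involve $\delta$: finding the answer, and finding a good allocation for it.

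Section 3 solves both tasks for problems of rank $R$. The main step is a structural fact, Lemma 9. As long as a confidence box contains two answers, a single distribution over the arms gives substantial weight to *every* set of arms that could settle the question.

Section 4 removes the dependence on $K$ when answers are separated pairwise. Section 5 contains the lower bounds.

#### 1.2.3 Illustration of (1) on Game Trees

Consider the search for the best move in a depth-two game with $M$ moves and $L$ replies to each, so that $K=ML$ (Kaufmann and Koolen, 2017). The hypotheses are not convex. Two moves can be compared using their $2L$ leaves, so $\Gamma=O(L\ln(2L)\ln M)$. For $L=2$, the term $\ln(1/\delta)$ dominates our overhead once $\delta$ is polynomially small in $M$. It dominates the overhead $K^3$ only when $\delta\le e^{-\Omega(M^3)}$.

Now consider deciding whether a balanced binary minimax tree of even depth has positive value. With $K$ leaves the rank is $\sqrt K$. Our upper and lower bounds show that the optimal overhead is $\sqrt K$, up to a factor $\ln^2K$.

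## 2. Identification Problems in Exponential Family Bandit Models

We first describe the model and the two notions of rank. We then give a general method for proving bounds of the form (1).

### 2.1 The Bandit Model

Fix a one-parameter canonical exponential family and a nondegenerate compact interval $I$ in the interior of its set of means. The unknown vector $\mu$ lies in $I^K$, and all topological notions are relative to $I^K$.

The Kullback-Leibler divergence between the distributions with means $x$ and $y$ is $d(x,y)=\int_y^x\frac{x-u}{V(u)}\,du$. The variance function $V$ is bounded away from $0$ and $\infty$ on $I$. Hence $d(x,y)$ is of order $(x-y)^2$ and $|\partial_xd(x,y)|$ is of order $|x-y|$. So there is $\kappa\ge1$ such that, for all $x,y,z\in I$,

$$|x-y|\le\kappa,\qquad (x-y)^2\le\kappa^2d(x,y),\qquad \big|\sqrt{d(x,z)}-\sqrt{d(y,z)}\big|\le\kappa|x-y|.\tag{2}$$

In particular $d\le\kappa^4$. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

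Given a fixed number $N$ of samples from arm $a$, let $\hat\mu_a$ be their average clipped to $I$, or an arbitrary point of $I$ if $N=0$. Chernoff's inequality gives

$$\mathbb P\big(N\,d(\hat\mu_a,\mu_a)\ge x\big)\le2e^{-x}.\tag{3}$$

To *measure arm $a$ at precision $f\ge0$ and risk $\alpha\le1/2$*, we draw $\lceil\kappa^2f\ln(2/\alpha)\rceil$ fresh samples if $\kappa^2f>1$, and none otherwise. By (2) and (3),

$$\text{this uses at most }2\kappa^2f\ln(2/\alpha)\text{ samples, and }\ \mathbb P\big(f(\hat\mu_a-\mu_a)^2>1\big)\le\alpha.\tag{4}$$

### 2.2 Rank and Separation Rank

An *identification problem* consists of $M\ge2$ disjoint nonempty open sets $\mathcal O_1,\dots,\mathcal O_M$ whose union $\mathcal O$ is dense in $I^K$. Thus only ties are excluded. For $\mu\in\mathcal O$, we write $i^*$ for the index of the set containing $\mu$. A strategy is *$\delta$-correct* if, for all $\mu\in\mathcal O$, it stops almost surely and returns $i^*$ with probability at least $1-\delta$.

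Let $1\le R\le K$. A nonempty open set $\mathcal L\subseteq I^K$ is *$R$-local* if membership in it depends only on the coordinates in a set $S(\mathcal L)$ of at most $R$ arms. The following is the definition of Kaufmann and Koolen (2021, Section 5.2), with ties disregarded.

**Definition 1.** A problem has *rank $R$* if for each $i$ there is a finite family $\mathcal Q_i$ of $R$-local sets such that
$$\mathcal O\setminus\mathcal O_i=\mathcal O\cap\bigcup_{\mathcal L\in\mathcal Q_i}\mathcal L.$$

Let $Q=\max_i|\mathcal Q_i|$. By merging sets that depend on the same $R$ arms, we may assume $Q\le K^R$.

**Definition 2.** A problem has *separation rank $R$* if for all $i\ne j$ there is a set $S_{ij}=S_{ji}$ of at most $R$ arms on which the projections of $\mathcal O_i$ and $\mathcal O_j$ are disjoint.

In this case, for $i<j$, let $\mathcal L_{ij}$ be the set of points that agree on $S_{ij}$ with some point of $\mathcal O_j$. Let $\mathcal L_{ji}$ be the complement of its closure. These sets are $R$-local, and for all $i\ne j$,

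$$\mathcal O_j\subseteq\mathcal L_{ij},\qquad\mathcal L_{ij}\cap\mathcal L_{ji}=\emptyset,\qquad\mathcal L_{ij}\cup\mathcal L_{ji}\text{ is dense.}\tag{5}$$

Taking $\mathcal Q_i=\{\mathcal L_{ij}:j\ne i\}$ shows that the problem has rank $R$, with $Q<M$.

The three examples of Kaufmann and Koolen (2021) are best arm identification, largest profit identification and depth-two trees. They have separation rank $2$, $4$ and $2L$. In general the two notions differ. If the value of $\mu_1$ designates one of the other arms and we ask for the sign of that arm's mean, the rank is $2$, but separating the two answers takes all $K$ arms.

An *allocation* is a vector $n\in\mathbb R_+^K$, of size $|n|=\sum_an_a$. For $x\in I^K$, define
$$D(n,x;A)=\inf_{\lambda\in A}\sum_an_a\,d(x_a,\lambda_a),\qquad D_i(n,x)=D(n,x;\mathcal O\setminus\mathcal O_i).$$
These functions are continuous in $(n,x)$, and concave and homogeneous in $n$. The characteristic time is
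$$T^*(\mu)=\min\{|n|:D_{i^*}(n,\mu)\ge1\}\in[\kappa^{-4},\infty).$$
We denote a minimizer by $n^*$.

Since $\mathcal O$ is dense and local sets are open,
$$D_i(n,x)=\min_{\mathcal L\in\mathcal Q_i}D(n,x;\mathcal L).\tag{6}$$
Only the arms in $S(\mathcal L)$ contribute to $D(n,x;\mathcal L)$. Therefore (2) and Minkowski's inequality give
$$\Big|\sqrt{D(n,x;\mathcal L)}-\sqrt{D(n,y;\mathcal L)}\Big|\le\kappa\Big(\sum_{a\in S(\mathcal L)}n_a(x_a-y_a)^2\Big)^{1/2}.\tag{7}$$

### 2.3 A General Method for Obtaining Sample Complexity Bounds

Fix $\eta\in(0,1/20]$. The procedures below receive a guess $T>0$ of the characteristic time. A procedure has *cost* $G$ if it never draws more than $GT$ samples.

**Definition 3.** A *scout* returns either nothing or a pair $(i,n)$ with $|n|\le T$. For every $\mu\in\mathcal O$ it satisfies:

1. With probability at least $1-\eta^2$, any pair it returns has $D_i(n,\mu)\ge1-\eta$.
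2. If $T\ge T^*(\mu)$, it returns a pair with probability at least $1-\eta^2$.

**Lemma 4.** If a problem of rank $R$ has a scout of cost $G$, then for every $\delta\in(0,1)$ there is a $\delta$-correct strategy such that, for all $\mu\in\mathcal O$,
$$\mathbb E_\mu[\tau]\le T^*(\mu)\Big[(1+12\eta)\ln\frac1\delta+\frac C\eta\Big(G+R+\ln\frac Q\eta\Big)+C\ln\ln\big(3+T^*(\mu)\big)\Big].$$

The strategy calls the scout on a geometric sequence of guesses and checks each returned pair with a fixed-design GLR test. The proof is in Appendix A.

We build scouts from two parts.

- A *finder* returns an answer. If $T\ge T^*(\mu)$, this answer is $i^*$ with probability at least $1-\eta^2/2$.
- A *planner* also receives an answer $i$. It either gives up or returns an allocation $n$ with $|n|\le T$. With probability at least $1-\eta^2/2$, two things hold: any returned $n$ satisfies $D_i(n,\mu)\ge1-\eta$, and the planner does not give up if $i=i^*$ and $T\ge T^*(\mu)$.

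A finder followed by a planner on fresh samples is a scout, and their costs add.

## 3. New Sample Complexity Bounds

### 3.1 Main Result

Recall that $\ell=\lceil\ln(2K)\rceil$.

**Theorem 5.** Consider an identification problem of rank $R$ with $M$ answers. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is a $\delta$-correct strategy that satisfies (1) for every $\mu\in\mathcal O$, with
$$\Gamma=\min\big\{R^2\ell^{R+1}\ln M,\ \ MR\ell^2\big\}.$$

### 3.2 Refined Result for Small Separation Rank

**Theorem 6.** If the problem has separation rank $R$, the same conclusion holds with
$$\Gamma=R\ln(2R)\ln M.$$

### 3.3 Discussion

Write $\Lambda=\ln(1/\delta)$ and choose $\varepsilon=\min\{1,(\Gamma/\Lambda)^{1/7}\}$. Then (1) becomes
$$\frac{\mathbb E_\mu[\tau]}{T^*(\mu)}\le\Lambda+C\Big(\Gamma^{1/7}\Lambda^{6/7}+\Gamma+\ln\ln\big(3+T^*(\mu)\big)\Big).$$
The strategy is therefore asymptotically optimal, with no uniqueness or continuity assumption on $n^*$. The asymptotic regime begins once $\Lambda$ is large compared with $\Gamma+\ln\ln(3+T^*(\mu))$. The iterated logarithm is needed even to find the sign of one Gaussian mean (Farrell, 1964).

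The density of $\mathcal O$ cannot be dropped. Take unit-variance Gaussian arms and $\mathcal O_i=\{\mu:\mu_i>\frac12,\ \mu_a<-\frac12\text{ for all }a\ne i\}$. One arm separates any two answers and $T^*(\mu)\le2$. Yet locating the positive arm takes $\Omega(K)$ samples.

Our results concern the number of samples. We have not optimized the constants, and we make no claim about running time.

### 3.4 Proof of Theorem 5

A *box* is a product of nondegenerate closed subintervals of $I$. Both parts of the scout use confidence boxes whose precision increases adaptively.

**Lemma 7 (confidence boxes).** Let $f_0>0$ and $B\ge2$. There are random boxes $X(f)$, indexed by $f\in[f_0,Bf_0]^K$, with the following properties.

1. $X(f)$ depends on $f$ only through the integers $\lfloor\log_2(f_a/f_0)\rfloor$.
2. Observing $X(f')$ for all $f'\le f$ takes at most $4\kappa^2|f|\ln(4KB/\eta^2)$ samples.
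3. With probability at least $1-\eta^2/2$, simultaneously for all $f$,
$$\mu\in X(f)\quad\text{and}\quad(x_a-\mu_a)^2\le8/f_a\ \text{ for all }x\in X(f)\text{ and all }a.\tag{8}$$

*Proof.* For each arm $a$ and each integer $0\le h\le\log_2B$, let $\hat\mu_{a,h}$ be an independent measurement at precision $2^hf_0$ and risk $\eta^2/(2KB)$. It is performed only when needed. Let side $a$ of $X(f)$ be $\{y\in I:2^hf_0(y-\hat\mu_{a,h})^2\le1\}$, where $h=\lfloor\log_2(f_a/f_0)\rfloor$.

There are at most $KB$ measurements, and $f_a/2<2^hf_0\le f_a$. The claims follow from (4), a union bound and a geometric sum. ∎

#### 3.4.1 Finding an Allocation

**Lemma 8.** A problem of rank $R$ has a planner of cost $C\eta^{-4}R\ell^2$. Its two guarantees hold on the event (8), whichever answer it receives.

*Proof.* Let $k$ be the smallest positive integer with $k\ge512\kappa^2\eta^{-3}R\ln(1+kK)$. Since $R\le K$, we have $k\le C\eta^{-3}R\ln(K/\eta)$. Apply Lemma 7 with $f_0=T/K$ and $B=1+kK$, and set $f^1=(f_0,\dots,f_0)$.

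In round $t=1,\dots,k$, choose $x^t\in X(f^t)$ and an allocation $n^t$ such that
$$|n^t|\le T\quad\text{and}\quad D_i(n^t,x^t)\ge1.$$
Give up if there is no such pair. Otherwise set $f^{t+1}=f^t+n^t$. After $k$ rounds, return $\bar n=\frac1k\sum_tn^t$. Since $|f^t|\le(k+1)T$, the cost is at most $C\eta^{-3}R\ln^2(K/\eta)\le C\eta^{-4}R\ell^2$.

Assume (8). If $i=i^*$ and $T\ge T^*(\mu)$, the pair $(\mu,n^*)$ is always available, so the planner does not give up.

Now let $i$ and $T$ be arbitrary, and suppose that $\bar n$ is returned. Fix $\mathcal L\in\mathcal Q_i$ and put $z_t=\sum_{a\in S(\mathcal L)}n_a^t/f_a^t$. Then
$$\sum_t\ln(1+z_t)\le\sum_{a\in S(\mathcal L)}\sum_t\ln\frac{f_a^{t+1}}{f_a^t}\le R\ln B.$$
Let $z=\eta^2/(128\kappa^2)$. At most $2R\ln(B)/z\le\eta k/2$ rounds have $z_t>z$. In every other round, (7) and (8) give
$$\sqrt{D(n^t,\mu;\mathcal L)}\ge1-\kappa\sqrt{8z}=1-\eta/4.$$
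By concavity, $D(\bar n,\mu;\mathcal L)\ge(1-\eta/2)(1-\eta/4)^2\ge1-\eta$. We conclude with (6). ∎

#### 3.4.2 Finding the Answer

A box $X$ is *decided* if $X\cap\mathcal O\subseteq\mathcal O_i$ for some $i$. This answer is unique, because every box meets $\mathcal O$. A set of arms $E$ is *decisive* for $X$ if some decided box can be obtained from $X$ by shrinking only the sides in $E$.

The learner would like to sample a decisive set, but which set is relevant depends on $\mu$. The next lemma shows that it can make progress on all of them at once.

**Lemma 9 (hitting the decisive sets).** Consider a problem of rank $R$, and let
$$W=\min\{K,\ 30R\ell^R\ln M\}.$$
For every undecided box $X$, there is a probability distribution $\sigma$ on the arms such that $\sigma(E)\ge1/W$ for every set $E$ that is decisive for $X$.

*Proof.* Decisive sets are nonempty, so the uniform distribution achieves $1/K$. We may thus assume $W=30R\ell^R\ln M$. Suppose that no suitable $\sigma$ exists. By the minimax theorem, there is a distribution $\nu$ on decisive sets such that $\nu(\{E:a\in E\})<1/W$ for every arm $a$.

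*Step 1: many decisive sets with little overlap.* Let $s=\lceil\ell^R\ln M\rceil$ and $m=R\ell(s+1)$. Since $s+1\le4\ell^R\ln M$, we have $W\ge e^2m/\ell$. Draw $m$ sets independently from $\nu$. A given arm belongs to $\ell$ or more of them with probability at most
$$\binom m\ell W^{-\ell}\le\Big(\frac{em}{\ell W}\Big)^\ell\le e^{-\ell}\le\frac1{2K}.$$
Hence there are decisive sets $E_1,\dots,E_m$ such that each arm lies in $E_t$ for at most $\ell-1$ indices $t$. Let $X^t$ be a decided box obtained by shrinking the sides in $E_t$, and let $i_t$ be its answer.

*Step 2: a small grid.* For each arm $a$, choose a point $y_{a,0}$ in the interior of side $a$ of $X$. For each $t$ with $a\in E_t$, also choose $y_{a,t}$ in the interior of side $a$ of $X^t$. These points form a set $Y_a$ with $|Y_a|\le\ell$. Let $Y=\prod_aY_a$.

We can arrange that $Y\subseteq\mathcal O$. Indeed, for each of the finitely many grid points, lying in $\mathcal O$ is an open and dense condition on the choices $(y_{a,t})$. Consequently some answer $j$ satisfies
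$$|Y\cap\mathcal O_j|\ge|Y|/M.\tag{9}$$

*Step 3: few of the boxes have answer $j$.* Since $X$ is undecided, it meets $\mathcal O\setminus\mathcal O_j$, and therefore meets some $\mathcal L\in\mathcal Q_j$. If $E_t\cap S(\mathcal L)=\emptyset$, then $X^t$ meets $\mathcal L$ too. In that case $X^t\cap\mathcal L$ has nonempty interior, so it contains a point of $\mathcal O\cap\mathcal L$, and $i_t\ne j$. Thus $i_t=j$ for at most $R\ell$ indices $t$.

*Step 4: the answer $j$ is rare on the grid.* Let $Z$ be uniform on $Y$. We reveal its coordinates in $s$ stages, at most $R$ per stage.

Before any stage, at most $R(s-1)$ coordinates have been revealed. They meet $E_t$ for at most $R\ell(s-1)$ indices $t$. Since $m>R\ell+R\ell(s-1)$, there is an index $t$ with $i_t\ne j$ such that no coordinate in $E_t$ has been revealed.

Choose $z\in Y\cap X^t$ that agrees with $Z$ on the revealed coordinates. Then $z\in\mathcal O_{i_t}$, so $z$ belongs to some $\mathcal L\in\mathcal Q_j$. Reveal the coordinates in $S(\mathcal L)$. With conditional probability at least $\ell^{-R}$, they all agree with $z$. In that case $Z\in\mathcal L$, and so $Z\notin\mathcal O_j$.

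It follows that $\mathbb P(Z\in\mathcal O_j)\le(1-\ell^{-R})^s<1/M$, which contradicts (9). ∎

**Lemma 10.** A problem of rank $R$ has a finder of cost $CWR\ln(K/\eta)$.

*Proof.* Let $F=16\kappa^2RT$. Apply Lemma 7 with $f_0=F/K$ and $B=1+K^2$, and start from $f=(f_0,\dots,f_0)$. While $X(f)$ is undecided, increase $f$ in continuous time, with velocity equal to the distribution $\sigma$ that Lemma 9 provides for $X(f)$. The box changes finitely many times, so the path is piecewise linear.

Return the answer of the first decided box. If there is none by time $WF$, return any answer. Throughout, $f_a\le Bf_0$ and $|f|\le(W+1)F$. This gives the stated cost.

Assume (8) and $T\ge T^*(\mu)$. Put $f^*=16\kappa^2Rn^*$, so that $|f^*|\le F$, and define
$$X^*=\{x\in I^K:f_a^*(x_a-\mu_a)^2\le8\text{ for all }a\}.$$
For $x\in X^*$ and $\mathcal L\in\mathcal Q_{i^*}$, inequality (7) gives $\sqrt{D(n^*,x;\mathcal L)}\ge1-1/\sqrt2>0$, so $x\notin\mathcal L$. Thus $X^*$ is decided.

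Since $\mu\in X(f)$ and $X^*$ is a neighbourhood of $\mu$, the set $X(f)\cap X^*$ is a decided box. By (8), it differs from $X(f)$ only on the sides in $E=\{a:f_a<f_a^*\}$. Hence $E$ is decisive for $X(f)$.

The quantity $\sum_a(f_a^*-f_a)^+$ is initially at most $F$. While $X(f)$ is undecided, it decreases at rate $\sigma(E)\ge1/W$. When it vanishes, $E$ is empty and $X(f)$ is decided. A decided box is therefore reached by time $WF$. It contains $\mu$, so its answer is $i^*$. ∎

*Proof of Theorem 5.* Take $\eta=\varepsilon/20$. Lemmas 10 and 8 give a scout of cost $C\eta^{-4}R^2\ell^{R+1}\ln M$.

Alternatively, run the planner of Lemma 8 on each answer in turn, using the same family of boxes, and return the first pair obtained. All these runs are correct on the single event (8). This gives a scout of cost $C\eta^{-4}MR\ell^2$.

Apply Lemma 4 to the cheaper scout, using $R+\ln Q\le2R\ell$. ∎

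## 4. Bounds Independent of the Number of Arms

We now prove Theorem 6. To avoid a union bound over the arms, we use experiments that are accurate for most comparisons at once, and we reweight the comparisons from round to round.

### 4.1 Probing Many Comparisons at Once

Fix an answer $i$, positive weights $(p_j)_{j\ne i}$ with sum at most $1$, and $\gamma\in(0,1/2]$. The *probe* of $i$ measures each arm $a$ at risk $\gamma/R$ and precision
$$f_a=\frac{\kappa^2T}{\gamma^2}\sum_{j\ne i:\ a\in S_{ij}}p_j.$$
Let $\hat\mu$ be the resulting estimate, and define
$$\|v\|_{ij}=\max_{a\in S_{ij}}\sqrt{f_a}\,|v_a|,\qquad\rho_{ij}(n)^2=\kappa^2\sum_{a\in S_{ij}}\frac{n_a}{f_a}.$$
The seminorms $\|\cdot\|_{ij}$ and $\|\cdot\|_{ji}$ come from different probes and need not be equal.

**Lemma 11.** The probe has cost $2\kappa^4R\gamma^{-2}\ln(2R/\gamma)$. For all $j\ne i$, all $x,y\in I^K$ and all allocations with $|n|\le T$,
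$$\mathbb P\big(\|\hat\mu-\mu\|_{ij}>1\big)\le\gamma,\tag{10}$$
$$\Big|\sqrt{D(n,x;\mathcal L_{ij})}-\sqrt{D(n,y;\mathcal L_{ij})}\Big|\le\rho_{ij}(n)\,\|x-y\|_{ij},\tag{11}$$
$$\sum_{j\ne i}p_j\,\rho_{ij}(n)^2\le\gamma^2.\tag{12}$$

*Proof.* We have $|f|\le\kappa^2RT/\gamma^2$, so the cost and (10) follow from (4). Inequality (11) follows from (7). Exchanging the sums in (12) bounds its left side by $\gamma^2|n|/T$. ∎

### 4.2 Finding the Answer by a Tournament

**Lemma 12.** A problem of separation rank $R$ has a finder of cost $CR\ln(2R)\ln(M/\eta)$.

*Proof.* Let $\gamma=1/108$, and start with $w_j=1$ for every answer $j$. In each round, set
$$\Phi=\sum_i\sum_{j\ne i}w_iw_j,\qquad p_i=\frac{w_i\sum_{j\ne i}w_j}{\Phi}.$$
Then $p$ is a probability vector with entries in $(0,1/2]$. It determines the seminorms of all $M$ probes. Define
$$A_{ij}=\{x\in I^K:\|x-\lambda\|_{ij}\ge3\text{ for all }\lambda\in\mathcal L_{ij}\}.$$
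These are the points at which $i$ beats $j$ by a margin that the probe of $i$ can detect.

Draw $i\sim p$ and run the probe of $i$ only. For each $j\ne i$, halve $w_j$ unless some $x\in A_{ji}$ satisfies $\|x-\hat\mu\|_{ij}\le1$. After $k=\lceil18\ln(2M^2/\eta^2)\rceil$ rounds, return an answer of largest weight. The cost follows from Lemma 11.

We analyse one round conditionally on the past. Primes denote values after the round.

*The potential $\Phi$ decreases.* Say that $j$ *resists* $i$ if some $x\in A_{ji}$ has $\|x-\mu\|_{ij}\le2$. Two answers cannot resist each other. Otherwise there would be $x\in A_{ji}$ and $y\in A_{ij}$ with
$$\|x-\mu\|_{ij}\le2\quad\text{and}\quad\|y-\mu\|_{ji}\le2.$$
Let $z$ be $x+y-\mu$ clipped to $I^K$. Then $\|z-x\|_{ji}\le2$ and $\|z-y\|_{ij}\le2$. A neighbourhood of $z$ would thus miss both $\mathcal L_{ji}$ and $\mathcal L_{ij}$, contrary to (5).

If $i$ is drawn and $j$ does not resist it, then $w_j$ is halved with probability at least $1-\gamma$, by (10). Let $\Pi$ be the total $p$-mass of the halved answers. Then
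$$\mathbb E[\Pi]\ge(1-\gamma)\sum_{i<j}p_ip_j=\frac{1-\gamma}2\Big(1-\sum_ip_i^2\Big)\ge\frac{1-\gamma}4.$$
Since $\Phi'\le(1-\Pi/2)\Phi$, we obtain $\mathbb E[\Phi']\le\frac89\Phi$.

*The correct answer is rarely halved.* Assume $T\ge T^*(\mu)$, and let $i\ne i^*$. For $\lambda\in\mathcal L_{i^*i}$, we have $D(n^*,\mu;\mathcal L_{i^*i})\ge1$ and $D(n^*,\lambda;\mathcal L_{i^*i})=0$. So (11) gives
$$\rho_{i^*i}(n^*)\,\|\mu-\lambda\|_{i^*i}\ge1.$$
Therefore $\mu\in A_{i^*i}$ whenever $\rho_{i^*i}(n^*)\le1/3$. By (12) for the probe of $i^*$, this condition fails for a set of $i$ of $p$-mass at most $9\gamma^2$. Together with (10), this shows that $w_{i^*}$ is halved with probability at most $9\gamma^2+\gamma\le2\gamma$.

*Conclusion.* Let $\Psi=\Phi/w_{i^*}^2$. Since $\Phi'\le\Phi$, we have $\Psi'/\Psi\le\Phi'/\Phi+3\cdot\mathbf 1\{w_{i^*}\text{ is halved}\}$. Hence
$$\mathbb E[\Psi']\le\Big(\frac89+6\gamma\Big)\Psi=\frac{17}{18}\Psi.$$
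Initially $\Psi\le M^2$, and a wrong output implies $\Psi\ge1$ at the end. The error probability is thus at most $M^2e^{-k/18}\le\eta^2/2$. ∎

### 4.3 Finding an Allocation by Reweighting

**Lemma 13.** A problem of separation rank $R$ has a planner of cost $C\eta^{-5}R\ln(2R)\ln M$.

*Proof.* Let $\gamma=\eta/10$ and $k=\lceil\gamma^{-2}\ln(2M/\eta^2)\rceil$. In round $t=1,\dots,k$, run the probe of $i$ with the probability weights
$$p_j^t\propto\exp\Big(-\gamma\sum_{s<t}g_j^s\Big),\qquad j\ne i.$$
From its outcome, form the pessimistic scores
$$g_j(n)=\min\Big\{1,\ \inf_{x\in I^K:\ \|x-\hat\mu\|_{ij}\le1}D(n,x;\mathcal L_{ij})\Big\}.$$
Let $n^t$ maximize $\sum_jp_j^tg_j(n)$ over $|n|\le T$, and set $g_j^t=g_j(n^t)$. At the end, return $\bar n=\frac1k\sum_tn^t$ if
$$\min_{j\ne i}\frac1k\sum_tg_j^t\ge1-8\gamma,\tag{13}$$
and give up otherwise. By Lemma 11 the cost is at most $C\eta^{-4}\ln(M/\eta)R\ln(R/\eta)$, which is within the stated bound.

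Let $b_j^t$ be the indicator that $\|\hat\mu-\mu\|_{ij}>1$ in round $t$. By (10), its conditional mean is at most $\gamma$. By the Azuma-Hoeffding inequality, with probability at least $1-Me^{-2k\gamma^2}\ge1-\eta^2/2$,
$$\frac1k\sum_tb_j^t\le2\gamma\ \text{ for all }j\ne i,\qquad\frac1k\sum_t\sum_jp_j^tb_j^t\le2\gamma.$$
We work on this event.

By construction, $D(n^t,\mu;\mathcal L_{ij})\ge g_j^t-b_j^t$. If $\bar n$ is returned, concavity and (13) give $D(\bar n,\mu;\mathcal L_{ij})\ge1-10\gamma$ for all $j\neq i$. By (6), $D_i(\bar n,\mu)\ge1-\eta$.

Now suppose that $i=i^*$ and $T\ge T^*(\mu)$. If $b_j^t=0$, every $x$ in the definition of $g_j$ satisfies $\|x-\mu\|_{ij}\le2$. So (11) yields, in either case,
$$g_j(n^*)\ge1-4\rho_{ij}(n^*)-b_j^t.$$
By the choice of $n^t$, the Cauchy-Schwarz inequality and (12),
$$\frac1k\sum_t\sum_jp_j^tg_j^t\ge1-4\gamma-2\gamma.$$
For losses in $[0,1]$, exponential weights satisfy (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
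$$\sum_t\sum_jp_j^tg_j^t\le\min_j\sum_tg_j^t+\frac{\ln M}\gamma+\frac{k\gamma}8\le\min_j\sum_tg_j^t+2k\gamma.$$
Hence (13) holds, and the planner does not give up. ∎

*Proof of Theorem 6.* Take $\eta=\varepsilon/20$. Lemmas 12 and 13 give a scout of cost $C\eta^{-5}R\ln(2R)\ln M$. Apply Lemma 4 with $Q<M$. ∎

## 5. Lower Bounds

In this section the arms are Gaussian with unit variance, $I=[-1,1]$ and $\delta\le1/8$. For $\mu$ with no zero coordinate, let $\mathrm{sg}(\mu)\in\{0,1\}^K$ indicate its positive coordinates.

### 5.1 Monotone Problems

Let $\varphi:\{0,1\}^K\to\{0,1\}$ be monotone and nonconstant, and consider the identification of $\varphi(\mathrm{sg}(\mu))$. This includes deciding whether any given minimax tree has positive value.

A *minterm* is a minimal set of bits that forces $\varphi=1$ when set to one. A *maxterm* is a minimal set that forces $\varphi=0$ when set to zero. Let $R$ be the largest size of either. The problem then has rank $R$, and Theorem 5 gives $\Gamma\le2R\ell^2$. This is tight up to $\ell^2$ for every $\varphi$.

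**Proposition 14.** For every such $\varphi$ and every $\delta$-correct strategy, some instance with $T^*(\mu)\le4K$ satisfies
$$\mathbb E_\mu[\tau]\ge\frac R{64}\,T^*(\mu).$$

The proof is the usual argument for a hidden arm; compare the two-answer lower bound of Chen et al. (2017a).

*Proof.* By symmetry, assume that there is a maxterm $S$ of size $R$. When the bits outside $S$ equal one, $\varphi$ is the OR of the bits in $S$.

Let $\Delta=K^{-1/2}$. Let $\mu^0$ equal $-\Delta$ on $S$ and $1$ elsewhere. For $a\in S$, obtain $\mu^a$ by changing coordinate $a$ to $+\Delta$. Every alternative to $\mu^a$ changes the sign of arm $a$ or of an arm outside $S$. Hence $T^*(\mu^a)\le2/\Delta^2+2K=4K$.

Let $t=\max_{a\in S}\mathbb E_{\mu^a}[\tau]$, which we may assume finite. Consider the event that the strategy returns $1$ within $4t$ samples. It has probability at least $5/8$ under each $\mu^a$, and at most $1/8$ under $\mu^0$.

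Under $\mu^0$, some arm $a\in S$ receives at most $4t/R$ of these samples in expectation. The chain rule and Pinsker's inequality give $2\Delta^2\cdot4t/R\ge1/2$. Thus $t\ge RK/16$, and the claim holds for the instance attaining $t$. ∎

The OR of $R$ bits has separation rank $R$, so the factor $R$ in Theorem 6 is also necessary.

### 5.2 Problems with Many Answers

In the stopping threshold of Kaufmann and Koolen (2021), the contributions of $R$ and $\ln M$ add. In the sample complexity they essentially multiply.

**Proposition 15.** There is a universal $c>0$ with the following property. For every $\xi\in(0,1)$, infinitely many $m$ and every $R\ge1$, there is a problem of rank $R$ with at most $2^m$ answers on which every $\delta$-correct strategy satisfies
$$\mathbb E_\mu[\tau]\ge c\,R\,m^{1-\xi}\,T^*(\mu)$$
for some $\mu$ with $T^*(\mu)\le2Rm$. When $R=1$, this problem has separation rank $1$.

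*Proof.* Let $\mathsf R(\varphi)$ be the randomized query complexity of a Boolean function $\varphi$, with error $1/3$. We use two published results.

1. For infinitely many $m$, there is $\varphi:\{0,1\}^N\to\{0,1\}$ with $\mathsf R(\varphi)\ge m^{2-\xi}$ whose domain is partitioned into at most $2^m$ subcubes. Each subcube fixes at most $m$ bits, and $\varphi$ is constant on it (Ambainis et al., 2016).
2. For all Boolean $\varphi$ and $\psi$, $\mathsf R(\varphi\circ\psi)=\Omega(\mathsf R(\varphi)\,\mathsf{RS}(\psi))$ (Ben-David and Kothari, 2018). The sabotage complexity $\mathsf{RS}(\psi)$ is the optimal worst-case expected number of queries needed to find a $*$ in a string over $\{0,1,*\}$ that is consistent with both values of $\psi$.

Hiding a single $*$ shows that the OR and the AND of $R$ bits both have $\mathsf{RS}\ge R/2$. Let $\psi$ be the OR of $R$ disjoint ANDs of $R$ bits. Applying the second result twice gives $\mathsf R(\varphi\circ\psi)=\Omega(R^2m^{2-\xi})$.

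Take $N$ blocks of $R^2$ arms, and apply $\psi$ to the signs in each block. The answer is the subcube that contains the resulting $N$ bits.

A wrong answer is refuted by one of these bits, and either value of $\psi$ is forced by $R$ signs. So the rank is $R$. When $R=1$, two disjoint subcubes are separated by one arm. For $\mu\in\{-1,1\}^K$, at most $Rm$ signs force the answer. Allocating two samples to each shows that $T^*(\mu)\le2Rm$.

Let $t$ be the largest expected sample size on $\{-1,1\}^K$, which we may assume finite. A query algorithm can simulate each sample with one query. Stopping the simulation after $8t$ samples computes $\varphi\circ\psi$ with error at most $1/4$. Hence $t=\Omega(R^2m^{2-\xi})$, which proves the claim. ∎

## 6. Conclusion

The rank of an identification problem limits how far its sample complexity can exceed the change-of-measure bound. For bounded rank and polynomially many answers, the overhead is polylogarithmic in the number of arms, whatever the shape of the hypotheses. For monotone questions about signs, the rank determines the overhead up to logarithms. Under pairwise separation, the number of arms disappears from the bound.

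One gap remains. For problems with both large rank and many answers, Theorem 5 contains the factor $\ell^R$, while Proposition 15 is linear in $R$. We do not know whether an overhead polynomial in $R$, $\ln M$ and $\ln K$ is always achievable.

## Appendix A. Proof of Lemma 4

### A.1 A Fixed-Design Deviation Inequality

Draw a fixed number $N_a$ of samples from each arm, and let $Z_a=N_ad(\hat\mu_a,\mu_a)$. For $\gamma\in(0,1]$, integrating (3) gives $\mathbb E[e^{Z_a/(1+\gamma)}]\le1+2/\gamma\le3/\gamma$. By independence, every set $S$ of at most $R$ arms satisfies
$$\mathbb P\Big(\sum_{a\in S}Z_a\ge(1+\gamma)\big(x+R\ln(3/\gamma)\big)\Big)\le e^{-x}.\tag{14}$$

### A.2 The Strategy

For $k\ge1$, define
$$T_k=\kappa^{-4}(1+\eta)^{k-1},\qquad\beta_k=(1+\eta)\Big(\ln\frac{k(k+1)}\delta+R\ln\frac3\eta\Big),$$
$$u=2\Big(\ln\frac Q{\eta^2}+R\ln3\Big),\qquad s_k=\frac{(\sqrt{\beta_k}+\kappa^2\sqrt u)^2+R\kappa^4}{1-\eta}.$$

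In phase $k$, run the scout with guess $T_k$ on fresh samples. If it returns $(i,n)$, draw $N_a=\lfloor s_kn_a\rfloor$ further samples from each arm and compute $\hat\mu$ from these alone. Stop with answer $i$ if $D_i(N,\hat\mu)\ge\beta_k$. In all other cases, go to phase $k+1$.

### A.3 Correctness and Power of the Test

Condition on the returned pair $(i,n)$. If $i\ne i^*$, then $\mu$ belongs to some $\mathcal L\in\mathcal Q_i$, and $D_i(N,\hat\mu)\le\sum_{a\in S(\mathcal L)}Z_a$. By (14) with $\gamma=\eta$, phase $k$ ends with a wrong answer with probability at most $\delta/(k(k+1))$. These bounds sum to $\delta$.

Suppose instead that $D_i(n,\mu)\ge1-\eta$. By (14) with $\gamma=1$, with probability at least $1-\eta^2$, we have $\sum_{a\in S(\mathcal L)}Z_a\le u$ for all $\mathcal L\in\mathcal Q_i$. Rounding down costs at most $\kappa^4$ per arm of $S(\mathcal L)$, so
$$D(N,\mu;\mathcal L)\ge(1-\eta)s_k-R\kappa^4=(\sqrt{\beta_k}+\kappa^2\sqrt u)^2.$$
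On that event, (7) and (2) give $D(N,\hat\mu;\mathcal L)\ge\beta_k$ for all $\mathcal L\in\mathcal Q_i$, and the strategy stops.

Two consequences follow. Any phase runs a test without stopping with conditional probability at most $2\eta^2$. If $T_k\ge T^*(\mu)$, phase $k$ fails to stop with conditional probability at most $3\eta^2$.

### A.4 Expected Number of Samples

We use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and $(1+\eta)^2/(1-\eta)\le1+4\eta$. They give
$$s_k\le\bar s_k:=(1+4\eta)\ln\frac1\delta+3\ln(k+1)+\frac C\eta\Big(R+\ln\frac Q\eta\Big).$$
Let $k^*$ be the first index with $T_{k^*}\ge T^*(\mu)$. Then
$$T_{k^*}\le(1+\eta)T^*(\mu),\qquad\sum_{k\le k^*}T_k\le\frac{2T_{k^*}}\eta,\qquad k^*\le2+\frac2\eta\ln\big(\kappa^4T^*(\mu)\big).$$

Up to phase $k^*$, the samples fall into three groups:

- The scouts use at most $2GT_{k^*}/\eta$.
- The tests that do not stop use at most $4\eta\bar s_{k^*}T_{k^*}$ in expectation.
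- At most one test stops, and it uses at most $\bar s_{k^*}T_{k^*}$.

Phase $k^*+j$ is reached with probability at most $(3\eta^2)^j$, and $\bar s_{k^*+j}\le2^j\bar s_{k^*}$. Since $\eta\le1/20$, the later phases contribute at most
$$T_{k^*}(G+\bar s_{k^*})\sum_{j\ge1}\big(6\eta^2(1+\eta)\big)^j\le\eta\,T_{k^*}(G+\bar s_{k^*}).$$
Adding these terms,
$$\mathbb E_\mu[\tau]\le(1+\eta)\,T^*(\mu)\Big[(1+5\eta)\bar s_{k^*}+\frac{3G}\eta\Big].$$
In particular, the strategy stops almost surely. Finally, $(1+\eta)(1+5\eta)(1+4\eta)\le1+12\eta$ and $\ln(k^*+1)\le C+\ln(1/\eta)+\ln\ln(3+T^*(\mu))$. This proves the lemma. ∎
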